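# A Short Proof That Cover's Portfolio Algorithm Converges

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cover's algorithm seeks the portfolio $b$ maximizing $W(b)=E\ln b^tX$ by repeatedly multiplying $b$, component by component, by the gradient $\alpha(b)$. His convergence theorem is given a short proof, valid for every distribution of $X\ge 0$ with finite optimal return $W^*$ and every strictly positive starting portfolio. The proof divides by the gradient instead: $W(a/\alpha(b))\le W(b)$ for every portfolio $a$. Hölder's inequality, applied to two vectors, then shows that the return never decreases. Applied to $n+1$ vectors, it shows that the return after $n$ steps is within $O(1/n)$ of $W^*$. Neither step uses relative entropy, the Kuhn–Tucker conditions, or the existence of an optimal portfolio. When $X$ has full dimension, convergence of the portfolios follows by compactness.

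## I. Introduction

Let $X=(X_1,\dots,X_m)^t\ge 0$ be the random vector of returns on $m$ stocks, and let $B=\{b\in R^m: b\ge 0,\ \sum b_i=1\}$ be the set of portfolios. Write

$$W(b)=E\ln b^tX,\qquad W^*=\sup_{b\in B}W(b),\qquad \alpha_i(b)=E\,\frac{X_i}{b^tX}.\tag{1.1}$$

As in Cover [1, Sec. III], we take $W^*$ to be finite. A portfolio attaining $W^*$ is *optimal*. The market has *full dimension* if no vector $v\ne0$ has $v^tX=0$ almost surely. Products, quotients, roots, and inequalities of vectors are understood componentwise.

*The Algorithm:* Choose $b^0\in B$ with $b^0>0$, and set

$$b^{n+1}=b^n\alpha(b^n),\qquad W_n=W(b^n).\tag{1.2}$$

The main theorem of [1], its Theorem 3, states that $W_n\uparrow W^*$ and that, in full dimension, $b^n$ tends to the optimal portfolio $b^*$. Cover's proof shows that the accumulation points of $\{b^n\}$ form a connected set, examines them face by face, and verifies the Kuhn–Tucker conditions.

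Csiszár and Tusnády [2] gave a proof based on relative entropy, which was developed further by Vardi, Shepp, and Kaufman [3] and by Iusem [4]. The simplest version known to us is that of Zhao [5], written for finitely supported $X$. It has four steps:

1. Take an optimal $b^*$ and derive the Kuhn–Tucker conditions at $b^*$.
2. Prove Cover's inequality $W_{n+1}-W_n\ge D(b^{n+1}\|b^n)\ge0$, where $D$ is relative entropy.
3. Use step 1 to choose the weights in a second application of Jensen's inequality, giving $W^*-W_n\le D(b^*\|b^n)-D(b^*\|b^{n+1})$.
4. Sum over $n$.

Here step 1 disappears, and the remaining steps are replaced by two uses of one idea. Suppose that stock $i$ were sold at the price $\alpha_i(b)$ rather than 1. One unit of capital, split according to $a$, would then buy the holdings $a/\alpha(b)$. At these prices nothing does better than $b$. On the other hand, the prices met by the algorithm have product $b^{n+1}/b^0$, which is bounded. Their geometric mean therefore cannot stay much above the true price 1, and $b^n$ must be nearly optimal in the true market.

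The ingredients have precedents. The calculation in Lemma 1 is the one behind Cover's stopping rule [1, Theorem 4], applied to a vector outside the simplex. The bounded product appears in [1, (4.2)]. Cohen, Cousins, Lee, and Yang [6] combined such a product with convexity of $\ln\alpha_i$ in a related problem, and Lin, Cheng, and Li [7] did so for Cover's algorithm. That argument also avoids entropy, but it bounds the return of the average of the iterates and does not give monotonicity. Lemma 2 is the familiar convexity of $W$ in logarithmic coordinates, which underlies the mirror descent analyses in [8] and [9]. Baum and Eagon [10] used Hölder's inequality to prove monotonicity of multiplicative updates for polynomials. What we have not found elsewhere is the use of the vectors $a/\alpha(b)$ and their geometric means to obtain both halves of the theorem.

With $\beta=\min_i b_i^0$, we shall prove that $W_n$ is nondecreasing and that

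$$0\le W^*-W_n\le\frac{\ln(1/\beta)}{n+1}.\tag{1.3}$$

The rate itself is known; see [4] and [5, Corollary 1]. The contribution is the proof, which uses no result from the papers above.

## II. Preliminary Lemmas

Two normalizations dispose of all questions of finiteness.

First, let $M=\max_iX_i$. Every portfolio has $b^tX\le M$, and the uniform one has $b^tX\ge M/m$. Hence finiteness of $W^*$ means that $E|\ln M|<\infty$. Replacing $X$ by $X/M$ subtracts the constant $E\ln M$ from $W$ and affects neither the iterates nor the dimension. We therefore assume $M=1$.

Second, a stock with $X_i=0$ almost surely has weight zero from $b^1$ on. It also has weight zero in any optimal portfolio, and it does not affect $W^*$. We delete such stocks. What remains of $b^0$ has components at least $\beta$ and sum at most 1, which is all that we use.

Now define $W(v)=E\ln v^tX\in[-\infty,\infty)$ for every vector $v\ge0$. This function is nondecreasing in each component, and $W(\lambda v)=W(v)+\ln\lambda$ for $\lambda>0$. If $b>0$, then $b^tX\ge\min_ib_i$, so $W(b)$ is finite and $0<\alpha_i(b)<\infty$. Since $\sum b_i\alpha_i(b)=E(b^tX/b^tX)=1$, each of $b^1,b^2,\dots$ is a positive portfolio.

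*Lemma 1 (Division by the Gradient):* If $b>0$, $a\ge0$, and $\sum a_i\le1$, then

$$W\big(a/\alpha(b)\big)\le W(b).\tag{2.1}$$

*Proof:* Put $v=a/\alpha(b)$. Since $\ln s\le s-1$,

$$W(v)-W(b)=E\ln\frac{v^tX}{b^tX}\le\sum_iv_i\alpha_i(b)-1=\sum_ia_i-1\le0.\qquad\square$$

*Lemma 2 (Geometric Means):* If $v_1,\dots,v_r$ are nonnegative vectors, then

$$W\big((v_1\cdots v_r)^{1/r}\big)\le\frac1r\sum_{k=1}^rW(v_k).\tag{2.2}$$

*Proof:* Hölder's inequality for finite sums gives

$$\sum_i\prod_k(v_{ki}X_i)^{1/r}\le\prod_k\Big(\sum_iv_{ki}X_i\Big)^{1/r}.$$

Take logarithms and then expectations. $\square$

## III. Monotonicity

A step backward does not raise the return, so a step forward cannot lower it.

*Theorem 1 (Monotonicity):* $W_{n+1}\ge W_n$ for all $n\ge0$.

*Proof:* Write $b=b^n$ and $\alpha=\alpha(b)$. The vector $b$ is the geometric mean of $b\alpha$ and $b/\alpha$. By Lemma 2, and then Lemma 1 with $a=b$,

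$$2W_n\le W(b\alpha)+W(b/\alpha)\le W_{n+1}+W_n.\qquad\square\tag{3.1}$$

## IV. Convergence of the Algorithm

*Theorem 2 (Convergence):* Let $W^*$ be finite and $b^0>0$. Then (1.3) holds, and

$$W_n\uparrow W^*.$$

If $X$ has full dimension, then there is exactly one optimal portfolio $b^*$. Whenever the optimal portfolio is unique, $b^n\to b^*$.

*Proof:* We treat first the returns and then the portfolios.

*Part 1:* Fix any $a\in B$. By (1.2),

$$\alpha(b^0)\,\alpha(b^1)\cdots\alpha(b^n)=b^{n+1}/b^0,$$

and no component of this vector exceeds $1/\beta$. The geometric mean of $a/\alpha(b^0),\dots,a/\alpha(b^n)$ is therefore at least $\beta^{1/(n+1)}a$. Lemma 2, Lemma 1, and Theorem 1 give in turn

$$W(a)+\frac{\ln\beta}{n+1}\;\le\;\frac1{n+1}\sum_{k=0}^nW\big(a/\alpha(b^k)\big)\;\le\;\frac1{n+1}\sum_{k=0}^nW_k\;\le\;W_n.\tag{4.1}$$

Taking the supremum over $a$ proves (1.3), and so $W_n\uparrow W^*$.

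*Part 2:* Let $c$ be an accumulation point of $\{b^n\}$; one exists because $B$ is compact. Since $\ln b^tX\le0$ on $B$, Fatou's lemma along a subsequence tending to $c$ gives $W(c)\ge\lim W_n=W^*$. Thus every accumulation point is optimal. If only one portfolio is optimal, then $b^n$ converges to it.

Finally, let $X$ have full dimension, and suppose that $c\ne d$ are both optimal. Then $c^tX\ne d^tX$ with positive probability. Strict concavity of the logarithm gives $W((c+d)/2)>W^*$, which is impossible. $\square$

## V. Relation to the Entropy Argument

Cover's theorem is now proved. When several portfolios are optimal, it makes no assertion about $b^n$, but the sequence is known to converge in that case too [2], [5, Corollary 2]. We recall that argument, without claiming to simplify it, because it shows how the two methods are related.

Let $c$ be an accumulation point, so that $W(c)=W^*$, and define the portfolio $c'$ by $c_i'=E(c_iX_i/c^tX)$. It has the same support as $c$. Concavity of the logarithm, with weights $c_iX_i/c^tX$, gives the tangent form of Lemma 2:

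$$W(cw)-W(c)\ge\sum_ic_i'\ln w_i\qquad\text{for all } w>0.\tag{5.1}$$

Choosing $w$ with $cw=c'$ gives $D(c'\|c)=\sum c_i'\ln(c_i'/c_i)\le0$, so $c'=c$. Choosing $w=1/\alpha(b^n)$ and using Lemma 1 then gives, for $n\ge1$,

$$0\le W^*-W_n\le\sum_ic_i\ln\alpha_i(b^n)=D(c\|b^n)-D(c\|b^{n+1}).\tag{5.2}$$

Thus $D(c\|b^n)$ is nonincreasing. It tends to zero along a subsequence, hence along the whole sequence, and so $b^n\to c$.

The entropy method thus takes tangents, at the current portfolio for monotonicity and at an optimal portfolio for convergence. The slopes of these tangents are the weights that must be identified. Sections III and IV take chords, for which equal weights suffice.

## Conclusion

For finite $W^*$ and $b^0>0$, the assertion $W_n\uparrow W^*$ reduces to the two lines (3.1) and (4.1). Each combines the inequality $W(a/\alpha(b))\le W(b)$ with Hölder's inequality. No regularity of the gradient at the boundary of the simplex is needed, and an optimal portfolio enters only afterward, as a limit of iterates.

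## References

[1] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory*, vol. IT-30, no. 2, pp. 369–373, 1984.

[2] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, pp. 205–237, 1984.

[3] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, no. 389, pp. 8–20, 1985.

[4] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Rev. Bras. Probab. Estat.*, vol. 6, no. 1, pp. 57–67, 1992.

[5] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601, 2022.

[6] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," arXiv:1905.11580, 2019.

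[7] C.-M. Lin, H.-C. Cheng, and Y.-H. Li, "Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis," arXiv:2110.00747, 2021.

[8] A. Clerc, S. Martin, N. Papadakis, and G. Steidl, "Reinterpreting EMML as mirror descent for constrained maximum likelihood estimation," arXiv:2602.13063, 2026.

[9] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335, 2026.

[10] L. E. Baum and J. A. Eagon, "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology," *Bull. Amer. Math. Soc.*, vol. 73, pp. 360–363, 1967.
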